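# Decision Queries under Response Noise: A Tight Logarithmic Threshold for Query Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may put one $k$-response query to its user before acting can do no better than to ask which of $k$ decisions is best, provided the answer arrives intact (Cohn, Singh, and Durfee, 2014). We determine what becomes of this principle when answers pass through an arbitrary noisy channel. For nonnegative values, we show that a greedily constructed decision query comes within a factor $2+\ln k$ of the expected value of the best unrestricted query, and that decision queries can indeed lose a factor $\Omega(\log k)$. Our main result is that no efficient method avoids this loss: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm loses a factor $\Omega(\log k)$ in the worst case, whatever form its queries take. For $n$ adaptive queries, decision-set query trees lose at most a factor $3+n\ln k$, and they can lose a factor $\Omega(n/\log^4 n)$ even when binary answers are simply flipped independently. If performance is instead measured by the ratio of Expected Values of Information (EVOI), the worst-case loss of decision queries is $\Theta(k)$, and a factor $k^{1-\varepsilon}$ is NP-hard to achieve. The logarithmic bounds also settle, up to a constant factor, the approximability of one-shot joint source–channel coding with nonnegative utilities.

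## 1 Introduction

An agent that is unsure what its user wants can ask before it acts. Cohn, Singh, and Durfee (2014) showed that the enormous space of possible questions can then be set aside. Among all queries with $k$ responses, some *decision query*, which asks for the best of $k$ decisions, is optimal. Among all adaptive sequences of $n$ queries, some tree of *decision-set queries* is optimal. Greedy selection (Viappiani and Boutilier, 2010) then gives a constant-factor approximation to the expected value of the best conceivable questions.

These results limit the user only through the number of available responses, and their authors leave open how to account for the difficulty of answering. One consequence of that difficulty is error. A driver replying to a navigation system may press the wrong button or be misheard, and a detailed reply may fail more often than a simple one. The agent must now weigh what is worth knowing against what can be conveyed reliably. A good query might, for instance, request a fine distinction only from a user for whom the stakes justify the risk.

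In this paper we ask (1) how much an agent can lose by continuing to use decision queries when responses are noisy; and (2) whether some other form of query would let an efficient agent do better. We show that the worst-case loss is logarithmic in the number of responses, and that no efficient agent can improve on it by more than a constant factor. Noise thus destroys the exact sufficiency of decision queries but preserves a computational version of it.

## 2 Related Work

We compare our results with earlier work along four dimensions.

**Benchmark and noise.** Cohn et al. (2014) compare decision queries with all queries, in the absence of noise. Viappiani and Boutilier (2010, 2020) give guarantees under constant and logistic noise, with the best decision query as the benchmark. We compare with all queries, under any noise that acts on the intended responses. Logistic noise depends on the values of the decisions being compared and lies outside this model.

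**Approximation algorithms.** Without noise, maximizing expected value is a facility location problem, and the best efficient guarantee is $1-1/e$ (Cornuéjols et al., 1977; Nemhauser et al., 1978; Feige, 1998). Barman and Fawzi (2018) establish the same threshold for arbitrary noise when the task is to identify a uniformly random message. Our algorithm runs the greedy procedures for these two special cases side by side. Using greedy marginal gains to bound an optimum is classical; the new step is a product inequality for two greedy sequences. For the general problem we know of no earlier logarithmic approximation and no superconstant hardness.

**Source–channel separation.** A query is an encoder, and the agent's reaction to the response is a decoder. Separate source and channel codes are asymptotically optimal for memoryless systems (Shannon, 1959). They are suboptimal at finite lengths (Wang et al., 2011; Kostina and Verdú, 2013) and for nonergodic channels (Liang et al., 2009). Jose and Kulkarni (2017) give general converse bounds by linear programming. Our concern is the worst multiplicative loss over all sources and channels, and whether efficient joint design can avoid it.

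**Hardness techniques.** We reduce from Label Cover (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014). Replacing vertices by clouds joined in random patterns is an idea of Makarychev, Manokaran, and Sviridenko (2014), who apply it to quadratic assignment. Their concentration argument relies on solutions being injective. Queries need not be injective, and our own algorithm shows that noninjective solutions are powerful. We therefore use patterns with logarithmically many scales and prove a bound that covers all maps.

## 3 Problem Formulation

### 3.1 Decisions and Values

The agent has a prior $\psi$ over models $\omega\in\Omega$ and a finite decision set $U$. Decision $u$ has value $V^u_\omega$ in model $\omega$, integrable under $\psi$. Without querying, the agent obtains $V^*_\psi=\max_u\mathbb E[V^u_\omega]$. **Values are nonnegative except in Theorems 3 and 7.** We write $z^+=\max(z,0)$ and $[N]=\{1,\dots,N\}$.

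### 3.2 Querying with Noise

Let $X$ and $Y$ be finite sets of *intended* and *received* responses. When the user intends $x$, the agent receives $y$ with a known probability $W(y|x)$. For a single $k$-response query, $|X|=|Y|=k\ge2$.

A query $q$ is an arbitrary likelihood function $q(x|\omega)$. With $\Pr(y|\omega)=\sum_xq(x|\omega)W(y|x)$, its expected value and its EVOI are
$$V^*_{\psi|q}=\sum_y\max_u\mathbb E\big[V^u_\omega\Pr(y|\omega)\big],\qquad \mathrm{EVOI}(q)=V^*_{\psi|q}-V^*_\psi .$$
Let $\mathrm{OPT}=\max_qV^*_{\psi|q}$. Once the agent's decision rule is fixed, the value is linear in $q$, so deterministic queries suffice:
$$\mathrm{OPT}=\max_{e:\Omega\to X,\ d:Y\to U}\ \sum_y\mathbb E\big[V^{d(y)}_\omega\,W(y|e(\omega))\big].\tag{1}$$

### 3.3 Query Forms

**Decision-set queries.** Such a query names a subset of $U$ and assigns a response to each of its members. The user intends the response assigned to the best member, with ties broken by a fixed order on $U$. Equivalently, the user says which of several sets contains the best of the named decisions. Some responses may go unused.

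**Decision queries.** These are the decision-set queries that assign distinct responses to distinct decisions.

**Ordinal queries.** These depend on $\omega$ only through the ranking of the decisions by value. They include both forms above.

## 4 Summary of Theoretical Results

1. (*For one query, the price of decision queries is logarithmic.*) A greedy decision query has value at least $\mathrm{OPT}/(2+\ln k)$, and this is tight up to a constant (Theorems 1 and 2).
2. (*For a query tree, the price is essentially linear in the depth.*) Decision-set trees lose at most a factor $3+n\ln k$. Under independent flips, all ordinal trees can lose a factor $\Omega(n/\log^4n)$ (Theorems 4 and 5).
3. (*No efficient algorithm has a better order of guarantee.*) Approximating OPT within $c\ln k$ is NP-hard under randomized reductions, for some constant $c>0$ (Theorem 6).
4. (*For EVOI ratios, the same pattern holds with a linear price.*) Decision queries lose a factor $\Theta(k)$, and a factor $k^{1-\varepsilon}$ is NP-hard (Theorems 3 and 7).

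## 5 Myopic Query Selection under Noise

### 5.1 Decision Queries Lose at Most a Logarithmic Factor

Let $r=\min(|U|,|X|,|Y|)$. We choose decisions greedily while ignoring the noise, and responses greedily while ignoring the decision problem. Starting from $\alpha_0=0$ and $\nu_0=0$, define for $i\le r+1$
$$f_i=\max_u\mathbb E\big(V^u_\omega-\alpha_{i-1}(\omega)\big)^+,\qquad c_i=\max_x\sum_y\big(W(y|x)-\nu_{i-1}(y)\big)^+ .$$
For $i\le r$, let $u_i$ and $x_i$ be maximizers not chosen before, and put
$$\alpha_i(\omega)=\max_{j\le i}V^{u_j}_\omega,\qquad \nu_i(y)=\max_{j\le i}W(y|x_j).$$
The sequences $f_i$ and $c_i$ are nonincreasing, and $c_1=1$. Their partial sums are $F_i=\mathbb E[\alpha_i]$ and $C_i=\sum_y\nu_i(y)$. Set
$$\Gamma=\max_{1\le M\le r}F_MC_M/M .$$

**Lemma 1.** *(The greedy sequences yield a decision query.)* Some decision query has value at least $\Gamma$.

*Proof.* Take the maximizing $M$. Let $a_i=\mathbb E[V^{u_i}_\omega\mathbf 1\{u_i\text{ is best among }u_1,\dots,u_M\}]$, so that $\sum_ia_i=F_M$. Partition $Y$ into sets $Y_1,\dots,Y_M$ with $W(y|x_j)=\nu_M(y)$ on $Y_j$. The numbers $b_j=W(Y_j|x_j)$ sum to $C_M$.

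Match decisions with responses in sorted order of $a_i$ and $b_j$. On receiving a response in $Y_j$, take the decision matched with $x_j$. Since values are nonnegative, the result is at least the sum of the matched products $a_ib_j$. By Chebyshev's sum inequality, this sum is at least $F_MC_M/M$. □

**Lemma 2.** *(The greedy sequences bound every query.)*
$$\mathrm{OPT}\le2\sum_{i=1}^rf_ic_i+|Y|\,f_{r+1}c_{r+1}.$$

*Proof.* Fix $e,d$ in (1), and define
$$A_i=\big(V_\omega^{d(y)}-\alpha_i(\omega)\big)^+,\quad B_i=\big(W(y|e(\omega))-\nu_i(y)\big)^+,\quad T_i=\sum_y\mathbb E[A_iB_i].$$
Then $T_0$ is the value of $(e,d)$. By the greedy choices, $\mathbb E[A_i]\le f_{i+1}$ for every $y$, and $\sum_yB_i\le c_{i+1}$ for every $\omega$. Pointwise,
$$\begin{aligned}A_{i-1}B_{i-1}-A_iB_i&=(A_{i-1}-A_i)B_{i-1}+A_i(B_{i-1}-B_i)\\&\le(\alpha_i-\alpha_{i-1})(\omega)\,B_{i-1}+A_i\,(\nu_i-\nu_{i-1})(y).\end{aligned}$$
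In the first term, sum over $y$ and then average over $\omega$. In the second, use the opposite order. This gives $T_{i-1}-T_i\le f_ic_i+f_{i+1}c_i\le2f_ic_i$. Finally, $T_r\le|Y|f_{r+1}c_{r+1}$. □

**Theorem 1.** *(Decision queries are sufficient up to a logarithmic factor.)* For every decision problem and every $W$, we have $\mathrm{OPT}\le(3+\ln r)\Gamma$. For $k$-response queries, $\mathrm{OPT}\le(2+\ln k)\Gamma$.

*Proof.* Let $G_i=F_iC_i$, so that $G_i\le i\Gamma$. Monotonicity gives
$$G_i-G_{i-1}=f_iC_i+F_{i-1}c_i\ge(2i-1)f_ic_i.$$
Summing by parts,
$$2\sum_{i\le r}f_ic_i\le\sum_{i\le r}\frac{G_i-G_{i-1}}{i-1/2}\le\Gamma\sum_{i\le r}\frac1{i-1/2}\le(2+\ln r)\Gamma .$$
The last term in Lemma 2 vanishes if $r=|U|$ or $r=|X|$, which covers $k$-response queries. Otherwise $r=|Y|$, and that term is at most $F_rC_r/r\le\Gamma$. □

The loss is constant whenever querying can recover a constant fraction of the full-information value $\bar V=\mathbb E[\max_uV^u_\omega]$.

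**Corollary 1.** If $\mathrm{OPT}>0$, then $\mathrm{OPT}/\Gamma\le8+4\ln(\bar V/\mathrm{OPT})$.

*Proof.* Let $m(t)$ count the indices $i\le r$ with $c_i>t$. Since $C_{m(t)}\ge t\,m(t)$, we have $F_{m(t)}\le\min(\bar V,\Gamma/t)$. Hence
$$\sum_{i\le r}f_ic_i=\int_0^1F_{m(t)}\,dt\le\Gamma\big(1+\ln(\bar V/\Gamma)\big).$$
By Lemma 2, $\rho=\mathrm{OPT}/\Gamma$ satisfies $\rho\le3+2\ln(\bar V/\mathrm{OPT})+2\ln\rho$. Now use $2\ln\rho\le1+\rho/2$. □

### 5.2 The Logarithmic Loss Occurs

We construct problems in which the user's ranking reveals nothing about the stakes. Take positive integers $M_1,\dots,M_J$ and positive numbers $g_1,\dots,g_J$ with
$$g_{j+1}\ge2g_j,\qquad \frac{g_{j+1}}{M_{j+1}}\le\frac{g_j}{2M_j},\qquad\frac{g_1}{M_1}\le\frac12.\tag{2}$$
Let $U$ consist of disjoint blocks $U_j$ of sizes $M_j$. A model consists of a uniform *type* $\tau\in[J]$ and variables $\xi_u$ uniform on $[0,1]$, all independent. Set
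$$V^u_\omega=Jg_\tau\mathbf 1\{\xi_u\le1/M_\tau\}+1-\xi_u .$$
The ranking depends only on $\xi$. Moreover,
$$\mathbb E[V^u_\omega\mid\xi]\le1+\varphi(\xi_u),\qquad\text{where }\varphi(s)=\sum_jg_j\mathbf 1\{s\le1/M_j\}.\tag{3}$$
In particular $V^*_\psi\le2$, so the gaps proved with this construction hold for EVOI as well.

Suppose each decision $u$ is given a response $x_u$ and a decoding set $Y_u\subseteq Y$, with these sets disjoint. An unrestricted query can ask for the best decision *in block $U_\tau$*. That decision is uniform in its block. Independently of its identity, it meets the threshold $1/M_\tau$ with probability at least $1-1/e$. Therefore
$$\mathrm{OPT}\ge(1-1/e)\sum_j\frac{g_j}{M_j}\sum_{u\in U_j}W(Y_u|x_u).\tag{4}$$

**Theorem 2.** *(Erasures force a logarithmic loss.)* Let the responses be $0,\dots,k-1$, with $k\ge6$. Response $i\ge1$ arrives intact with probability $1/\sqrt i$, and in all other cases $0$ is received. There is a decision problem with $\mathrm{OPT}\ge\frac12\lfloor\log_4(3k/4)\rfloor$ in which every decision-set query has value at most $20$.

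*Proof.* Take $J=\lfloor\log_4(3k/4)\rfloor$, $M_j=4^j$ and $g_j=2^j$. Assign the responses $1,2,\dots$ to the decisions in block order. Those assigned to $U_j$ are at most $\frac43 4^j$, so (4) gives $\mathrm{OPT}\ge(1-1/e)(\sqrt3/2)J\ge J/2$.

Suppose a decision-set query names $M$ decisions, and let $I$ be the best of them. Then $I$ is uniform, and the received response depends on $\omega$ only through $I$. Given $I$, each other $\xi_u$ is stochastically at least uniform, so each other decision has expected value at most $2$. Decision $I$ has expected value at most
$$1+\sum_j2^j\min(1,M/4^j)\le1+6\sqrt M.$$
The agent selects $I$ with probability at most $(1+\sum_{i\le M}i^{-1/2})/M\le3/\sqrt M$. Its value is thus at most $2+18$. □

### 5.3 Ratios of EVOI

Theorem 1 gives a query with EVOI at least $\mathrm{OPT}/(2+\ln k)-V^*_\psi$. A purely multiplicative guarantee on EVOI is a stronger demand, because an error can leave the agent far below its default decision. Since adding a constant to all values leaves EVOI unchanged, we allow negative values here.

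**Theorem 3.** *(For EVOI, the worst-case loss is linear.)* Some decision query naming at most two decisions has at least $1/k$ of the optimal EVOI. There are instances in which no decision-set query has more than $4/(k-1)$ of it.

*Proof.* Let $u_0$ be optimal under the prior. Then
$$\mathrm{EVOI}(q)=\sum_y\max_u\mathbb E\big[(V^u_\omega-V^{u_0}_\omega)\Pr(y|\omega)\big]$$
is a sum of $k$ nonnegative terms. Let $(y,u)$ attain the largest term for an optimal $q$. Ask whether $u$ or $u_0$ is better, assigning them responses that respectively maximize and minimize $W(y|\cdot)$. The integrand of that term does not decrease at any $\omega$, which proves the first claim.

For the second, let $W(\cdot|x)$ be uniform on $[k]\setminus\{x\}$. Decision $0$ has value $0$. A uniformly random decision $b\in[k]$ has value $-2k^2$, and the other decisions in $[k]$ have independent uniform values in $[1,2]$. Thus $V^*_\psi=0$. Asking for $b$ and taking decision $y$ gives EVOI at least $1$.

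Now fix a decision-set query. Each $y$ has probability at most $1/(k-1)$, and $\Pr(y,\,b=u)$ is either zero or at least $1/(k(k-1)^2)$. So taking $u$ after $y$ has positive value only if the intended response is almost surely $y$ when $b=u$.

At most two responses $y$ have this property for some $u$. If the query names at most two nonzero decisions, its best decision takes at most two values. If it names three or more, any two values of $b$ share a possible best decision, so there is at most one such $y$. Each contributes at most $2/(k-1)$. □

## 6 Nonmyopic Query Selection under Noise

### 6.1 Query Trees as Single Queries

A depth-$n$ tree specifies a $k$-response query for each history of fewer than $n$ received responses. The noise at each step may depend on the current intended response and on all earlier intended and received responses.

Call an assignment of an intended response to every node a *plan*. Let $X$ be the set of plans, let $Y=[k]^n$, and let $W(y|x)$ be the probability of the history $y$ under plan $x$. Sampling the intended responses at all nodes in advance turns a tree into a single query for $W$. Conversely, any map $e:\Omega\to X$ defines a tree. Thus (1) is the optimal value of a depth-$n$ tree.

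**Theorem 4.** *(Decision-set trees are sufficient up to a factor linear in the depth.)* Some depth-$n$ decision-set tree has value at least $\mathrm{OPT}/(3+\ln\min(|U|,k^n))$. It also satisfies the guarantee of Corollary 1.

*Proof.* Apply Lemma 1 and Theorem 1 to $W$. We obtain a set of decisions with one plan assigned to each. At every node, group these decisions by the response their plans prescribe there, and ask which group contains the best one. The user then follows the plan of the best decision. □

### 6.2 Independent Errors

This bound is nearly attained under the most familiar noise. The lower bound allows the tree to name different decisions at every node.

**Theorem 5.** *(Independent flips force a nearly linear loss.)* Fix $\delta\in(0,1/2)$, and flip each binary response independently with probability $\delta$. For all large $n$, there is a decision problem with $\mathrm{OPT}=\Omega(n/\log^2n)$ in which every depth-$n$ tree of ordinal queries has value $O(\log^2n)$.

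*Proof.* Constants may depend on $\delta$. Put $\lambda=\lceil\ln n\rceil$.

*Step 1: reliability estimates.* Let $\beta_n(m)$ be the largest expectation, under $n$ independent $\delta$-biased bits, of a function $\{0,1\}^n\to[0,1]$ whose uniform average is at most $m$. The function $\beta_n$ is nondecreasing and concave, with $\beta_n(0)=0$. Multiplying two such functions gives
$$\beta_T(m)\,\beta_{n-T}(m')\le\beta_n(mm').\tag{5}$$
Under any plan, histories correspond bijectively to patterns of flips. A set containing a fraction $m$ of the histories is therefore reached with probability at most $\beta_n(m)$.

Let $b(t)$ and $p(t)$ be the probabilities of exactly $t$ and at most $t$ flips. Let $v(t)$ be the fraction of strings with at most $t$ ones, so that $\beta_n(v(t))=p(t)$. The ratio
$$\frac{b(t+1)}{b(t)}=\frac{\delta(n-t)}{(1-\delta)(t+1)}$$
decreases in $t$, and equals $1+\Theta(1/\lambda)$ when $n/\lambda\le\delta n-t\le3n/\lambda$.

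Restrict $t$ to the window $n/\lambda\le\delta n-t\le2n/\lambda$. There $p(t+1)/p(t)=1+\Theta(1/\lambda)$. The lower bound follows by comparing terms. The upper bound holds because the last $\lambda$ terms of $p(t)$ are each $\Omega(b(t+1))$. Comparing binomial coefficients likewise shows that $v(t+1)/v(t)$ lies between two constants greater than $1$.

Let $m_-$ and $m_+$ be the extreme values of $v$ on the window. It follows that, for constants $\theta_1,\theta_2>0$,
$$\tfrac12(m/m')^{\theta_1/\lambda}\le\frac{\beta_n(m)}{\beta_n(m')}\le2(m/m')^{\theta_2/\lambda}\qquad(m_-\le m'\le m\le m_+).\tag{6}$$
Also $\ln(m_+/m_-)=\Theta(n/\lambda)$ and $m_+=2^{-\Omega(n)}$. Comparison with the binomial mode gives $\beta_n(m_-)=2^{-o(n)}$.

*Step 2: the decision problem.* Use Section 5.2 with
$$M_j=n^{\kappa j}\lceil1/m_+\rceil,\qquad g_j=1/\beta_n(1/M_j),$$
where $\kappa$ is a large integer constant. Let $J$ be the largest index with $M_J\le(m_+m_-)^{-1/2}$, so that $J=\Theta(n/\lambda^2)$. By (6), $2\le g_{j+1}/g_j\le O(1)$, and (2) holds. We will use the following inequality for uniform $\xi$:
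$$\mathbb E\big(\varphi(\xi)\beta_n(m)-2\big)^+\le2m\qquad(0\le m\le1).\tag{7}$$
Indeed, the terms of $\varphi(\xi)\beta_n(m)$ with $1/M_j\ge m$ total at most $2$. The remaining terms have expectations $g_j\beta_n(m)/M_j$. The first of these is at most $m$ by concavity, and they decrease by a factor of at least $2$.

*Step 3: an unrestricted tree.* Give each decision $u$ an independent uniform string $x_u$ of $n$ intended responses. For $u\in U_j$, take the largest Hamming ball around $x_u$ with relative volume at most $1/(2nM_j)$. By (6), this ball has probability $\Omega(1/g_j)$ when $x_u$ is intended. Each of its points lies in another decision's ball with probability at most $J/(2n)\le1/2$. Let $Y_u$ consist of the points lying in no other ball. Averaging (4) over the strings gives $\mathrm{OPT}=\Omega(J)$.

*Step 4: ordinal trees.* The plan followed in an ordinal tree is independent of $\tau$ given $\xi$. By (3), it suffices to show, for every fixed decision rule $d$, that
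$$\mathbb E\max_x\sum_yW(y|x)\varphi(\xi_{d(y)})=O(\lambda^2).\tag{8}$$
By Hoeffding's inequality, there is a constant $c>0$ with $\beta_T(2^{-cT})\ge1/2$ for all large $T$. Let $T$ be a large constant multiple of $\lambda^2$, and put $\eta=2^{cT/2}$. For a node $z$ at depth $T$, let $m_u(z)$ be the fraction of its leaves at which $d$ chooses $u$. Call $u$ *prominent at $z$* if $\xi_u<m_u(z)/\eta$. We split (8) according to whether $d(y)$ is prominent at the depth-$T$ ancestor of $y$.

A nonprominent decision with $\xi_u\le1/M_j$ has $m_u(z)\le\eta/M_j$. Consider
$$\sum_{u:\ m_u(z)\le\eta/M_j}m_u(z)\mathbf 1\{\xi_u\le1/M_j\}.$$
Its terms are independent and at most $\eta/M_j$, and its mean is at most $1/M_j$. By Chernoff's bound, it exceeds $n\eta/M_j$ with probability at most $2^{-n}$. Since $\varphi\le2g_J=2^{o(n)}$, the event that this happens for some $z,j$ contributes $o(1)$. Outside that event, (5) and (6) bound the nonprominent contribution of term $j$ of $\varphi$, under any plan, by
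$$g_j\beta_{n-T}(n\eta/M_j)\le2g_j\beta_n\big(n/(\eta M_j)\big)\le4(n/\eta)^{\theta_1/\lambda}\le1/n.$$
Nonprominent decisions therefore contribute $O(1)$.

Let $\rho$ be the largest number of prominent decisions at any one node. At each node, the decisions are prominent independently, with probabilities summing to $1/\eta$. Hence $\mathbb E\rho\le\sum_{l\ge1}\min(1,2^T\eta^{-l})=O(1)$.

For any plan and any $i\in\{0,\dots,T\}$, exactly $N_i=\binom Ti$ nodes at depth $T$ are reached with $i$ flips. Each has probability at most $\beta_T(N_i/2^T)/N_i$. By (5), the prominent decisions at these nodes contribute at most
$$2\rho+\frac1{N_i}\sum_{z,u}\Big(\varphi(\xi_u)\,\beta_n\big(m_u(z)N_i/2^T\big)-2\Big)^+,$$
where the sum is over all depth-$T$ nodes and all decisions. This bound does not depend on the plan. By (7), its expectation is at most $2\mathbb E\rho+2$. Summing over $i$ proves (8). □

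## 7 Algorithms and Computational Complexity

In this section $\Omega$ is finite, and priors, values and noise probabilities are given as tables of rational numbers.

### 7.1 Greedy Selection

**Greedy Decision Query Selection.** Compute the two sequences of Section 5.1 and match them as in Lemma 1. This takes $O(k|U||\Omega|+k^3)$ arithmetic operations. The query of Theorem 3 is also found in polynomial time, by trying all pairs $(y,u)$.

**Greedy Decision-Set Tree Selection.** Although there are doubly exponentially many plans, the greedy plan can be found by backward induction. Give a complete history of intended and received responses the score $(\pi-\nu_{i-1}(y))^+$, where $\pi$ is the product of its noise probabilities. Working backward, sum over each received response and maximize over the intended response that precedes it. Each plan takes $O(k^{2n})$ operations. The total is $O(k^n|U||\Omega|+k^{3n})$, which is polynomial in the sizes of the input and the tree.

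### 7.2 A Lemma on Random Arrays

Our hard instances build the values and the noise from shared random variables. The next lemma says that a query can achieve a large value only by aligning the two copies of the same variable.

For a large integer $L$, put
$$\Delta=2^L,\qquad h=\Delta^3,\qquad t=9\Delta,\qquad N=\Delta^{21}.$$
Let $R$ take each value $z\in\{2h,4h,\dots,\Delta h\}$ with probability $z^{-2}$, and equal $0$ otherwise. Then
$$R\le\Delta^4,\qquad\Pr(R\ne0)\le\frac1{3h^2},\qquad\mathbb ER\le\frac1h,\qquad\mathbb ER^2=L.$$
Take a pool of independent copies of $R$. Let $A$ and $B$ be arrays with $N$ rows and at most $\Delta^{22}$ columns whose entries are pool variables. No variable occurs twice in the same array, but the two arrays may share variables.

Let $e$ be a partial map from $[N]$ to the columns of $B$, and $d$ a partial map from $[N]$ to the columns of $A$. Write $P=|\mathrm{dom}\,e|/N$ and $Q=|\mathrm{dom}\,d|/N$, and define
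$$S(e,d)=\frac1{N^2}\sum_{i\in\mathrm{dom}\,e}\ \sum_{j\in\mathrm{dom}\,d}A(i,d(j))\,B(j,e(i)).$$
Let $K(e,d)$ be $N^{-2}$ times the number of terms whose two factors are the same pool variable.

**Lemma 3.** *(Large value requires alignment.)* For large $L$, the following holds with probability at least $1-\exp(-\Delta)$. Every column of $A$ and $B$ has mean at most $2/h$ and mean square at least $L/2$, and for all $e,d$,
$$S(e,d)\le10(P+Q)+L\,K(e,d)+2/\Delta .$$

*Proof.* We first establish four properties, the first three for both arrays.

(a) In every column, each nonzero value $z$ has frequency between $\frac12z^{-2}$ and $\frac32z^{-2}$.

(b) Any two distinct columns are both nonzero in at most a fraction $h^{-4}$ of the rows.

(c) Every $t\times t$ subarray has at most $t^2/\Delta$ nonzero entries.

(d) If all preimages under $e$ and $d$ have size less than $t$, then $S(e,d)\le L\,K(e,d)+h^{-2}+1/\Delta$.

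Chernoff and union bounds show that (a) or (b) fails with probability $\exp(-\Omega(\Delta^9))$. For (c), there are at most $\Delta^{43t}$ subarrays, and each fails with probability at most $\binom{t^2}{9t}(3h^2)^{-9t}\le\Delta^{-45t}$.

For (d), fix $e,d$. Then $\mathbb ES\le LK+h^{-2}$. The sum involves at most $2N^2$ variables. Each occurs in at most $2t$ terms, so changing it changes $S$ by at most $18\Delta^9/N^2$. For a function of independent variables with such bounds $\gamma_l$, an upward deviation of $\varepsilon$ has probability at most $\exp(-2\varepsilon^2/\sum_l\gamma_l^2)$ (McDiarmid, 1989). With $\varepsilon=1/\Delta$, this is at most $\exp(-N\Delta/324)$. There are only $\exp(O(NL))$ pairs of maps.

Thus all four properties hold with the stated probability, and we assume them from now on. Property (a) gives the claims about means and mean squares. It also shows that, for every $z>0$, at most a fraction $2/z^2$ of any column exceeds $z$.

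Take arbitrary $e,d$. For $x$ in the range of $e$ and $u$ in the range of $d$, put $p_x=|e^{-1}(x)|/N$, $q_u=|d^{-1}(u)|/N$, and
$$a_{xu}=\frac1N\sum_{i\in e^{-1}(x)}A(i,u),\qquad b_{xu}=\frac1N\sum_{j\in d^{-1}(u)}B(j,x).$$
Then $S=\sum_{x,u}a_{xu}b_{xu}$. Call $x$ or $u$ *heavy* if its preimage has at least $t$ elements, and *light* otherwise. We claim that for heavy $x$, the set $U_x=\{u:a_{xu}>hp_x\}$ satisfies
$$|U_x|<t,\qquad\sum_{u\in U_x}a_{xu}^2\le16p_x.\tag{9}$$

Entries are at most $h\Delta$, so each column in $U_x$ is nonzero on more than a fraction $1/\Delta$ of $e^{-1}(x)$. If there were $t$ such columns, averaging over $t$-element subsets of $e^{-1}(x)$ would contradict (c).

For the second bound, write
$$\sigma^2=\sum_{u\in U_x}a_{xu}^2=\frac1N\sum_{i\in e^{-1}(x)}\ \sum_{u\in U_x}a_{xu}A(i,u).$$
First consider the rows with at most one nonzero entry in $U_x$. Those whose inner sum exceeds $z$ form at most a fraction $\min(p_x,2\sigma^2/z^2)$ of all $N$ rows. Integrating over $z$, these rows contribute at most $2\sigma\sqrt{2p_x}$.

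By (b), the other rows form a fraction at most $\min(p_x,t^2h^{-4})\le t\sqrt{p_x}/h^2$. Their inner sums are at most $\sqrt t\,\sigma h\Delta$, so they contribute at most $27\Delta^{-1/2}\sigma\sqrt{p_x}\le\sigma\sqrt{p_x}$. Hence $\sigma\le4\sqrt{p_x}$, proving (9). The symmetric statement holds for heavy $u$.

We now bound $S$. The pairs with $a_{xu}\le hp_x$ contribute at most $\sum_xhp_x\sum_ub_{xu}\le2P$. Likewise, the pairs with $b_{xu}\le hq_u$ contribute at most $2Q$. The remaining pairs fall into three classes.

- *Both are heavy.* By (9) and $ab\le(a^2+b^2)/2$, these contribute at most $8(P+Q)$.
- *Exactly one is heavy.* A heavy $x$ has fewer than $t$ remaining partners. For a light partner, $a_{xu}b_{xu}\le\Delta^8p_xt/N$. Including the symmetric case, the contribution is at most $2t^2\Delta^8/N=162\Delta^{-11}$.
- *Both are light.* Restrict $e,d$ to their light preimages and apply (d). The contribution is at most $LK(e,d)+h^{-2}+1/\Delta$.

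Adding these bounds proves the lemma. □

### 7.3 The Logarithmic Guarantee Is Optimal

A Label Cover instance is a bipartite multigraph with a label set $\Sigma$ and a partial map $\pi_{vw}:\Sigma\to\Sigma$ on each edge. Labels $a$ at $v$ and $b$ at $w$ satisfy the edge if $\pi_{vw}(a)=b$. We use the following consequence of Dinur and Steurer (2014, Corollary 1.4):

> For instances with at most $s$ edges and at most $s$ labels, it is NP-hard to distinguish whether all edges can be satisfied or at most a fraction $1/\log_2s$ can be.

Their result allows any constant power of the logarithm. Edge weights, if present, can therefore be rounded to multiplicities, which at most squares the size and doubles the soundness.

**Theorem 6.** *(No efficient algorithm improves on the order of the greedy guarantee.)* There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a $k$-response query of value at least $\mathrm{OPT}/(c\ln k)$ on all instances with large $k$.

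*Proof.* Start from a Label Cover instance with $s$ large, $|\Sigma|\ge2$, and no isolated vertices.

*Step 1: regularizing the graph.* Put $D=s$, and replace each vertex $v$ by $D\deg v$ copies. Both sides now have the same number $\ell\le s^2$ of vertices. Independently for each pair of copies of $v$ and $w$, insert at most one edge, choosing each original edge between $v$ and $w$ with probability $1/(\deg v\deg w)$.

Every expected degree is $D$, and satisfiable instances remain satisfiable. In the other case, a labeling of the copies defines a random labeling of the original graph, so it satisfies at most $D\ell/\log_2s$ new edges in expectation. There are at most $s^{2\ell}$ labelings. By Chernoff's bound, with probability $1-o(1)$:

- all degrees lie in $[D/2,2D]$; and
- in the unsatisfiable case, no labeling satisfies more than $2D\ell/\log_2s$ edges.

We work with this simple graph and write $v\sim w$ for adjacency. Let $\Delta=2^L$ be the least power of two with $\Delta\ge s^3$. Then $\ell|\Sigma|\le\Delta$ and $L\le4\log_2s$.

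*Step 2: the query problem.* Draw independent copies $R(v,i,w,j,b)$ of $R$ for $v\sim w$, $i,j\in[N]$ and $b\in\Sigma$. Interpret this symbol as $0$ if $v\not\sim w$ or its last argument is undefined.

Models are pairs $(v,i)$, with the uniform prior, and decisions are triples $(w,j,b)$. Intended responses are triples $(v,i,a)$ with $a\in\Sigma$. Received responses are pairs $(w,j)$ and one further symbol $\bot$. Set
$$V^{(w,j,b)}_{(v,i)}=R(v,i,w,j,b),\qquad W\big((w,j)\,\big|\,(v,i,a)\big)=\frac h{4DN}\,R\big(v,i,w,j,\pi_{vw}(a)\big),$$
and give the remaining probability to $\bot$. After adding received responses that never occur, we have $|X|=|Y|=k=\ell N|\Sigma|\le\Delta^{22}$.

For each $v$, let $A_v$ have rows $i$, columns $(w',j,b)$ with $v\sim w'$, and entries $R(v,i,w',j,b)$. For each $w$, let $B_w$ have rows $j$, columns $(v',i,b)$ with $v'\sim w$, and entries $R(v',i,w,j,b)$. With probability $1-o(1)$, Lemma 3 holds for all $\ell^2$ pairs $(A_v,B_w)$, adjacent or not.

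The bound on column means shows that the probabilities specified above sum to at most $1$ for each intended response. (Should this fail, the reduction outputs an arbitrary instance.) It also gives $V^*_\psi\le2/h$. The response $\bot$ therefore contributes at most $2/h$ to any value.

Given $e,d$ in (1), define partial maps for each pair $(v,w)$ as follows.

- If $e(v,i)=(v',i',a)$, with $v'\sim w$ and $\pi_{v'w}(a)$ defined, put $e_{vw}(i)=(v',i',\pi_{v'w}(a))$.
- If $d(w,j)=(w',j',b)$ with $v\sim w'$, put $d_{vw}(j)=(w',j',b)$.

Let $S_{vw},P_{vw},Q_{vw},K_{vw}$ be the quantities of Lemma 3 for these maps. Apart from the contribution of $\bot$, the value of $(e,d)$ is exactly
$$\frac h{4D\ell}\sum_{v,w}S_{vw}.\tag{10}$$

*Step 3: satisfiable instances.* Given satisfying labels $a_v,b_w$, take $e(v,i)=(v,i,a_v)$ and $d(w,j)=(w,j,b_w)$. For every edge,
$$S_{vw}=N^{-2}\sum_{i,j}R(v,i,w,j,b_w)^2\ge L/2.$$
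There are at least $D\ell/2$ edges, so $\mathrm{OPT}\ge hL/16$.

*Step 4: unsatisfiable instances.* Take any $e,d$. The degree bound gives $\sum_wP_{vw}\le2D$ for each $v$, and $\sum_vQ_{vw}\le2D$ for each $w$.

The term $(i,j)$ is counted by $K_{vw}$ only if $v\sim w$ and
$$e(v,i)=(v,i,a),\qquad d(w,j)=(w,j,b),\qquad\pi_{vw}(a)=b$$
for some $a,b$. Label each $v$ with the last coordinate of $e(v,i)$ for an independent uniform $i$, and label each $w$ similarly using $d$. Edge $vw$ is then satisfied with probability at least $K_{vw}$. Consequently $\sum_{v,w}K_{vw}\le2D\ell/\log_2s$, and Lemma 3 yields
$$\sum_{v,w}S_{vw}\le40D\ell+8D\ell+2\ell^2/\Delta\le50D\ell.$$
By (10), $\mathrm{OPT}\le13h$.

The two cases differ by a factor of at least $L/208\ge(\log_2k)/4576$. The construction takes polynomial time, as does evaluating a given query. An algorithm with ratio $c\ln k$, for small enough $c$, would therefore decide Label Cover with bounded error. □

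**Corollary 2.** Fix $k\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation factor for depth-$n$ trees achievable in time polynomial in the input and tree sizes is $\Theta(n)$.

*Proof.* The upper bound follows from Theorem 4 and Section 7.1. For the lower bound, take an instance of Theorem 6 with $k'$ responses, and put $n=2\lceil\log_kk'\rceil$. During the first $n/2$ steps, the intended responses spell an input $x$ (surplus strings denote a fixed input), and the received responses are constant. During the remaining steps, the intended responses are ignored and the received responses spell a sample from $W(\cdot|x)$. Trees for this noise achieve the same optimal value as single queries for $W$, and each tree yields a query of equal value. □

### 7.4 The Linear EVOI Guarantee Is Nearly Optimal

For EVOI, we adapt the connection between error-free communication and independent sets (Shannon, 1956). For every $\varepsilon>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within $m^{1-\varepsilon}$ (Zuckerman, 2007).

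**Theorem 7.** *(Efficient algorithms lose a nearly linear factor in EVOI.)* For every $\varepsilon>0$, it is NP-hard to approximate the optimal EVOI of a noisy $k$-response query within $k^{1-\varepsilon}$.

*Proof.* Take a graph on $[m]$, with $m\ge2$ and independence number $\alpha$. Use the responses $0,\dots,m$. Response $0$ always arrives intact. A vertex is received as each of its neighbors with probability $m^{-2}$, and otherwise arrives intact. The model is uniform on $[m]$. Decision $0$ has value $0$, while decision $u\in[m]$ has value $1$ if $\omega=u$ and $-m^2$ otherwise. Thus $V_\psi^*=0$.

Let the user report $\omega$ if it belongs to a fixed maximum independent set, and $0$ otherwise. Let the agent follow the received response when it lies in that set, and choose $0$ otherwise. This gives EVOI at least $\alpha/(2m)$.

Conversely, for any $e,d$, a response $y$ contributes positively only if $u=d(y)$ is the only model under which $y$ can be received. The vertices $y$ of this kind with $e(u)=y$ form an independent set, and each contributes at most $1/m$. Every other vertex contributes at most $m^{-3}$, and response $0$ contributes at most $1/m$. The optimal EVOI therefore lies between $\alpha/(2m)$ and $3\alpha/m$. □

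## 8 Discussion

We asked whether an agent should keep asking about decisions when its user's answers are unreliable. Better questions can exist: in our examples, they let the stakes determine how much the user tries to convey. Their advantage in expected value is at most logarithmic in the number of responses, and no efficient algorithm can guarantee a smaller order of loss. Since (1) is the general one-shot joint source–channel coding problem with nonnegative utility, the same conclusion applies there. Separately designed greedy codes achieve the best order of approximation available in polynomial time.

These are worst-case, asymptotic results, and the constants in the reduction are far from practical. The logarithmic guarantee concerns expected value; Theorems 3 and 7 show that it cannot extend to EVOI ratios under general noise. For independent flips, a polylogarithmic gap remains between Theorems 4 and 5. Corollary 2 uses noise with memory, so it also remains open whether efficient nonordinal trees can achieve a constant factor under independent flips. Finally, our noise acts on responses. Extending the comparison to errors that depend on a question's content would first require a model of how difficult an arbitrary question is.

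## References

S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Transactions on Information Theory*, 2018. arXiv:1508.04095.

R. Cohn, S. Singh, and E. Durfee. Characterizing EVOI-sufficient k-response query sets in decision problems. In *AISTATS*, 2014.

G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 1977.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

S. T. Jose and A. A. Kulkarni. Linear programming based converses for finite blocklength lossy joint source-channel coding. *IEEE Transactions on Information Theory*, 2017. arXiv:1608.03165.

V. Kostina and S. Verdú. Lossy joint source-channel coding in the finite blocklength regime. *IEEE Transactions on Information Theory*, 2013. arXiv:1209.1317.

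Y. Liang, A. Goldsmith, and M. Effros. Source-channel coding and separation for generalized communication systems. arXiv:0902.4647, 2009.

K. Makarychev, R. Manokaran, and M. Sviridenko. Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. arXiv:1403.7721, 2014. Conference version in *ICALP*, 2010.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 2010.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions–I. *Mathematical Programming*, 1978.

C. E. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 1956.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

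P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *NIPS*, 2010.

P. Viappiani and C. Boutilier. On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artificial Intelligence*, 286:103328, 2020.

D. Wang, A. Ingber, and Y. Kochman. The dispersion of joint source-channel coding. arXiv:1109.6310, 2011.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.
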